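\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{On the use of many historical estimates: four efficiency bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A current study is often sharpened by pooling it with published estimates, weighted according to their published standard errors. For a fixed number of historical studies the limiting variance of the pooled estimator is known, and is known to be optimal. We find the optimal variance when the number $K$ of studies grows along with their size $m$ and the historical observations need not be normal. The asymptotic minimax risk over all estimators takes four different values, according as $K\ll m$, $m\ll K\ll m^3$, $m^3\ll K\ll m^5$ or $K\gg m^5$. Only the first is the classical bound. Each value solves an explicit variational problem and is attained by an asymptotically normal estimator that uses only the published summaries.
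\end{abstract}

\section{Introduction}

Many investigations can draw on a long list of earlier results. In a multicentre trial every centre may hold an older estimate of its control mean. In a stratified survey a previous round may supply an estimate for every stratum. The underlying records are seldom available, and what survives of each historical study is typically an estimate, a standard error and a sample size. The usual practice is to pool each historical estimate with its current counterpart by inverse--variance weighting, and then to adjust the estimate of the parameter of interest.

Davidov and Rudas (2020) gave a general account of this practice. Their Theorems 3.4 and 3.5 state that for a fixed number $K$ of historical studies the adjusted estimator is asymptotically normal, with a variance $C$ no larger than that of the current estimator. Related procedures are due to Chatterjee et al.\ (2016) and Zhang et al.\ (2020). Hu et al.\ (2022, Theorem 4) proved that, when the current estimators are efficient, $C$ is the semiparametric efficiency bound. There too $K$ is fixed.

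When $K$ is large, errors in the weights accumulate. For normal data this was studied by Cochran (1937) and Neyman and Scott (1948). For skewed data an estimate is correlated with its own standard error, so weighting creates bias; see Altonji and Segal (1996). Guerre and Wang (2026) show that this bias limits the number of estimates that can be averaged with estimated weights, and they construct weights that are optimal within the class of weighted averages. Gu and Chen (2023) avoid the bias by splitting each sample, which requires the records. These results concern particular procedures. They do not say whether some other use of the published summaries recovers $C$, or what replaces $C$ if none does.

We answer both questions for historical estimates that are sample means of about $m$ observations each, and for normally distributed current estimates. The asymptotic minimax risk equals
\[
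C_0\ \text{ if } K\ll m,\qquad C_1\ \text{ if } m\ll K\ll m^3,\qquad C_2\ \text{ if } m^3\ll K\ll m^5,\qquad C_3\ \text{ if } K\gg m^5,
\]
where $C_0$ is the variance of Davidov and Rudas and $C_0<C_1<C_2<C_3$. The rate of convergence is the same throughout. The constant jumps three times and does not change again, however fast $K$ grows. As far as we know, neither the unattainability of $C_0$ nor the bounds $C_1,C_2,C_3$ have been established before. That removing a bias can cost variance is familiar in other settings, e.g., Escanciano and Terschuur (2026). Our lower bound follows the usual semiparametric scheme of projecting away from nuisance scores (Bickel et al.\ 1993). What is particular here is that the set of available scores depends on how $K$ compares with $m$.

Section~\ref{s:form} sets up the problem. Section~\ref{s:res} introduces the estimators and states the limit theorem, the efficiency bounds and their ordering. Section~\ref{s:ill} gives explicit formulas and an example, and Section~\ref{s:disc} discusses the scope of the findings. The Appendix contains the proofs.

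\section{Notation and formulation}\label{s:form}

A current study of size $n$ yields estimates $(\tilde\theta,\tilde{\bm\eta})$ of a real parameter of interest $\theta$ and of $\bm\eta=(\eta_1,\ldots,\eta_K)\in\mathbb R^K$. We take them to be unbiased and jointly normal with known covariance matrix, and $\tilde\eta_1,\ldots,\tilde\eta_K$ to be independent, as happens when they come from different strata. Thus
\begin{equation}\label{e:cur}
\tilde\eta_j=\eta_j+\tau_jN_j,\qquad
\sqrt n(\tilde\theta-\theta)=\upsilon\Big\{R\sum_{j=1}^Kr_jN_j+\sqrt{1-R^2}\,N_0\Big\},\qquad \sum_{j=1}^K r_j^2=1,
\end{equation}
where $N_0,\ldots,N_K$ are independent standard normal variables. The constant $\upsilon>0$ and the multiple correlation $R\in(0,1]$ are fixed. For instance, if $\theta$ is the average treatment effect in a balanced homoscedastic trial with $K$ centres and $\eta_j$ is the control mean in centre $j$, then $R^2=1/2$ and $r_j=-K^{-1/2}$.

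The $j$th historical study is an IID sample $X_{j1},\ldots,X_{jm_j}$ with mean $\eta_j$. All studies are independent. We are given $m_j$, the sample mean $\widehat\eta_j$ and its usual standard error $\mathrm{se}_j$, and nothing else. An \emph{estimator} is any measurable function of these summaries and of $(\tilde\theta,\tilde{\bm\eta})$. Put
\[
D_j=(\tilde\eta_j-\widehat\eta_j)/\tau_j,\qquad S_j=\mathrm{se}_j^2/\tau_j^2,\qquad v_j=\Var(\widehat\eta_j)/\tau_j^2 .
\]
The rescaled errors $\xi_{ji}=(\eta_j-X_{ji})/(\tau_j\sqrt{m_j})$ have mean $0$, variance $v_j$ and sample variance $S_j$, with divisor $m_j-1$. Moreover $D_j=N_j+Z_j$, where $Z_j=m_j^{-1/2}\sum_i\xi_{ji}$. We call the law $Q_j$ of $\xi_{j1}/\sqrt{v_j}$ the \emph{shape} of study $j$. The following conditions are assumed throughout, with limits taken as $n\to\infty$.
\begin{enumerate}
\item[(A1)] $K\to\infty$, $m=\min_jm_j\to\infty$, $\max_jm_j=O(m)$ and $\max_j|r_j|=O(K^{-1/2})$.
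\item[(A2)] Each $v_j$ lies in a fixed interval $I=[v_-,v_+]$, where $0<v_-<v_+$.
\item[(A3)] Each $Q_j$ lies in a fixed set $\cQ$ of laws with mean $0$ and variance $1$. Absolute moments of each order are bounded on $\cQ$, and the set of moment vectors $\{(\mu_3(Q),\ldots,\mu_7(Q)):Q\in\cQ\}$ has an interior point in $\mathbb R^5$.
\end{enumerate}
The set $\cQ$ may be very small. For any $\epsilon>0$, the standardized densities that lie within a factor $1\pm\epsilon$ of the normal density satisfy (A3).

A \emph{configuration} is a choice of the unknowns $\theta$, $\bm\eta$ and $(v_j,Q_j)_{j\le K}$. The spread of the variance ratios is described by the distribution $G_n=\sum_jr_j^2\delta_{v_j}$, which is estimated by $\widehat G_n=\sum_jr_j^2\delta_{S_j}$. The symbol $G$ denotes a distribution with a continuous, strictly positive density $p$ on $I$.

In this notation the estimator of Davidov and Rudas (2020, Theorem 3.4) is
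\begin{equation}\label{e:est}
\tilde\theta-\frac{\upsilon R}{\sqrt n}\sum_{j=1}^Kr_j\,g_j(D_j,S_j)
\end{equation}
with $g_j(d,s)=d/(1+s)$, and their limiting variance is $\upsilon^2\{1-R^2\int(1+v)^{-1}dG_n\}$. The choice $g_j(d,s)=d$ gives the plug--in estimator of their Type I Problem. A Taylor expansion shows that
\[
\E\{D_j/(1+S_j)\}=-m_j^{-1/2}\,\E\xi_{j1}^3/(1+v_j)^2+O(m^{-1}).
\]
The bias of the first estimator can therefore be of the order of $\sqrt{K/m}$ standard deviations, and it depends on third moments that were not reported.

\section{Results}\label{s:res}

Theorem~\ref{t:lim} gives the limiting distributions of four families of corrected estimators. Theorem~\ref{t:main}, the main result, shows that each family is optimal in its own range of $K$. Theorem~\ref{t:order} compares the four bounds.

\subsection{Corrected estimators and their limiting distributions}

Define the Hermite polynomials by $\sum_iH_i(z;y)x^i/i!=\exp(xz-x^2y/2)$, and let
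\[
(c_0,c_1,c_2,c_3,c_4)=(1,3,10,30,81),\qquad (i_0,i_1,i_2,i_3)=(0,1,4,4).
\]
Let $\mathcal W_k$ be the set of all real polynomials if $k=0,1,2$, and the set of polynomials of degree at most two if $k=3$. An element $w\in\mathcal W_k$ is a weight function: $w(v)$ is the weight given to a historical estimate with variance ratio $v$. Set
\begin{equation}\label{e:q}
q_{k,w}(z,y)=\sum_{i=0}^{i_k}c_i\,w^{(i)}(y)\,\frac{H_{2i+1}(z;y)}{(2i+1)!}.
\end{equation}
Expand $q_{k,w}\big(z,(1-m_j^{-1})s+m_j^{-1}z^2\big)$ in powers of $z$, replace each $z^i$ by $H_i(d;1)$, and call the resulting polynomial $g_j(d,s)$. This replacement is the standard device for removing normal noise (Stefanski 1989). We write $\bar\theta_k(w)$ for the estimator \eqref{e:est} built from these $g_j$.

The variance of $\bar\theta_k(w)$ is governed by the functional
\begin{equation}\label{e:J}
J_k(w;F)=\int\Big\{2w(v)-\sum_{i=0}^{i_k}\frac{c_i^2}{(2i+1)!}\,(1+v)^{2i+1}\,w^{(i)}(v)^2\Big\}\,dF(v).
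\end{equation}
The five coefficients in the sum are $1$, $3/2$, $5/6$, $5/28$ and $81/4480$. Define
\begin{equation}\label{e:C}
\omega_k=\sup_{w\in\mathcal W_k}J_k(w;G),\qquad C_k=\upsilon^2(1-\omega_kR^2),\qquad k=0,1,2,3.
\end{equation}
Since $\omega_0=\int(1+v)^{-1}dG$, the constant $C_0$ is the classical variance.

The weight function can be chosen from the data. Let $|w|$ be the Euclidean norm of the coefficients of $w$. For an integer $M\ge2$ let $w_M(F)$ maximize $J_k(w;F)-|w|^2/M$ over those $w\in\mathcal W_k$ whose degree is at most $M$. Finding it amounts to solving a linear system.

\begin{theorem}\label{t:lim}
Fix $k\in\{0,1,2,3\}$. If $k\le2$ assume that $K/m^{2k+1}\to0$; if $k=3$ no such restriction is needed. Put $V_n(w)=\upsilon^2\{1-R^2J_k(w;G_n)\}$.
\begin{enumerate}
\item[(i)] For every $w\in\mathcal W_k$, uniformly over all configurations,
\[
n\E\{\bar\theta_k(w)-\theta\}^2-V_n(w)\to0
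\qquad\text{and}\qquad
\sqrt{n/V_n(w)}\,\{\bar\theta_k(w)-\theta\}\Rightarrow\mathcal N(0,1).
\]
\item[(ii)] There is a sequence $M_n\to\infty$, not depending on the configuration or on $G$, for which both conclusions of (i) hold for $\bar\theta_k=\bar\theta_k(w_{M_n}(\widehat G_n))$ with the variance $V_n=V_n(w_{M_n}(G_n))$. Replacing $G_n$ by $\widehat G_n$ in $V_n$ gives a consistent estimate of it. If $G_n\Rightarrow G$, then $\limsup V_n\le C_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator $\bar\theta_3(w)$ is exactly unbiased for all sample sizes; see Lemma~\ref{l:bias}. Wald intervals centred at $\bar\theta_3$ are asymptotically valid whatever the relative sizes of $K$ and $m$.
\end{remark}

\subsection{Efficiency bounds and their comparison}

Let $\|\cdot\|_\infty$ denote the Kolmogorov distance. The local minimax risk at $G$ is
\[
\mathcal R_n(\delta)=\inf_T\ \sup_{\|G_n-G\|_\infty\le\delta}n\E(T-\theta)^2,
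\]
where the infimum is over all estimators and the supremum is over configurations. We write $a\ll b$ for $a/b\to0$.

\begin{theorem}\label{t:main}
Let $k\in\{0,1,2,3\}$. If $K\gg m^{2k-1}$, then $\liminf_n\mathcal R_n(\delta)\ge C_k$ for every $\delta>0$. Moreover,
\[
\lim_{\delta\downarrow0}\liminf_{n}\mathcal R_n(\delta)
=\lim_{\delta\downarrow0}\limsup_{n}\mathcal R_n(\delta)=
\begin{cases}
C_0,& K\ll m,\\
C_1,& m\ll K\ll m^3,\\
C_2,& m^3\ll K\ll m^5,\\
C_3,& m^5\ll K,
\end{cases}
\]
and in each case the value $C_k$ is attained by $\bar\theta_k$.
\end{theorem}

The lower bound requires no linearity, regularity or unbiasedness of $T$, and $T$ may depend on $G$ and $\cQ$. The next result shows that the four cases are always distinct.

\begin{theorem}\label{t:order}
Let $\omega_*=1/\int(1+v)\,dG$, which is the maximum of \eqref{e:J} at $F=G$ over constant $w$. Then
\[
C_0<C_1<C_2<C_3<\upsilon^2(1-\omega_*R^2)<\upsilon^2 .
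\]
\end{theorem}

Thus historical estimates improve on the current study however many there are, and their standard errors always allow an improvement on a common weight. Once $K\gg m$, however, no estimator achieves the full gain predicted by the theory for fixed $K$.

\begin{remark}\label{r:records}
The loss is caused by summarizing. Suppose the records were available, and let $S_{j,-i}$ be the sample variance of the $\xi_{jl}$ with $l\ne i$. The statistic
\[
\frac1{m_j}\sum_{i=1}^{m_j}\frac{\tilde\eta_j-X_{ji}}{\tau_j(1+S_{j,-i})}
\]
has mean exactly zero. Since $S_j-S_{j,-i}=O(m^{-1})$ in $L^4$, it differs from $D_j/(1+S_j)$ by $O(m^{-1/2})$ in $L^2$. Using it in \eqref{e:est} gives the limiting risk $C_0$ for every growth rate of $K$.
\end{remark}

\section{Illustrations and numerical results}\label{s:ill}

\subsection{The form of the corrections}

For $k=1$, up to coefficients of order $1/m$,
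\[
g_j(D,S)=w(S)D+\tfrac12w'(S)\{D^3-3(1+S)D\}.
\]
The cubic term estimates the unreported skewness from the discrepancy between the current and historical estimates, and it cancels the leading bias of $w(S)D$. Its variance is the penalty $\frac32(1+v)^3w'(v)^2$ in \eqref{e:J}.

When $K\gg m^3$ three more bias terms matter. They are proportional to $\mu_5$, $\mu_3\mu_4$ and $\mu_3^3$, and are cancelled by $H_5$, $H_7$ and $H_9$ respectively. When $K\gg m^5$ a term proportional to $\mu_7$ matters as well. It calls for a different coefficient of $H_7$ than $\mu_3\mu_4$ does, and the two requirements agree only if $w'''=0$. For $w(v)=1,v,v^2$ the polynomial $q_{3,w}$ is
\[
z,\qquad \tfrac12z(z^2-y),\qquad \tfrac16z(z^2-y)(z^2-3y).
\]
At $z=m^{-1/2}\sum\xi_i$ and $y=m^{-1}\sum\xi_i^2$ all three have mean zero under every centred law with five moments, which is why there is no fifth regime. Unbiased estimators of zero under moment constraints were studied in general by Hoeffding (1977).

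\subsection{Uniformly spread variance ratios}

Let $G$ be uniform on $I$. Put $u=1+v$, $u_\pm=1+v_\pm$, $L=\frac12\log(u_+/u_-)$, $x=\log(u/\sqrt{u_+u_-})$ and $\beta=\sqrt{5/3}$. The maximizer of $J_1$ in the Sobolev space $H^1(I)$ solves $\frac32(u^3w')'=uw-1$ with $w'(v_\pm)=0$. The solution is
\[
w(v)=\frac1u\Big\{\frac25+\frac35\,\frac{\cosh\beta x+\beta\sinh\beta x}{\cosh\beta L}\Big\}.
\]
At the maximizer $J_1=\int w\,dG$, and hence
\[
\omega_0=\frac{2L}{v_+-v_-},\qquad
\frac{\omega_1}{\omega_0}=\frac25+\frac35\,\frac{\tanh\beta L}{\beta L},\qquad
\frac{\omega_*}{\omega_0}=\frac{\tanh L}{L}.
\]
For $I=[0.1,10]$ this gives $\omega_0=0.233$, $\omega_1=0.178$ and $\omega_*=0.165$. About four fifths of the advantage of inverse--variance weights over a common weight is lost at the first jump.

\section{Summary and discussion}\label{s:disc}

The classical variance formula for pooling historical estimates remains the efficiency bound as long as the number of studies is small compared with their size. Beyond that point it is replaced by three successively larger bounds, in which the roughness of the weight function is penalized. Arbitrarily small departures from normality suffice to produce them. By Remark~\ref{r:records}, $C_k-C_0$ is a cost of publishing only a mean and a standard error.

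Our model is more specific than that of Davidov and Rudas, who allow general asymptotically normal estimators. Some restriction is unavoidable, since the bounds depend on the joint law of an estimate and its standard error beyond the normal approximation. We have not treated vector--valued or nonlinear historical estimates, correlated $\tilde\eta_j$, or an estimated covariance matrix in the current study. On a boundary $K\asymp m^{2k-1}$ our theorems place the minimax risk between $C_{k-1}$ and $C_k$ but do not determine it.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J.G., Segal, L.M. (1996). Small-sample bias in GMM estimation of covariance structures. \emph{J. Bus. Econom. Statist.} 14, 353--366.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

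Chatterjee, N., Chen, Y.-H., Maas, P., Carroll, R.J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. \emph{J. Amer. Statist. Assoc.} 111, 107--117.

Cochran, W.G. (1937). Problems arising in the analysis of a series of similar experiments. \emph{Suppl. J. Roy. Statist. Soc.} 4, 102--118.

Davidov, O., Rudas, T. (2020). On the use of historical estimates. arXiv:2007.01258.

Escanciano, J.C., Terschuur, J.R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

G\"otze, F., Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete} 42, 67--87.

Gu, J., Chen, S.X. (2023). Distributed statistical inference under heterogeneity. \emph{J. Mach. Learn. Res.} 24.

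Guerre, E., Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.

Hu, W., Wang, R., Li, W., Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Neyman, J., Scott, E.L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Zhang, H., Deng, L., Schiffman, M., Qin, J., Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. \emph{Biometrika} 107, 689--703.

\endgroup

\newpage
\begin{center}\Large\bf Appendix: Proofs\end{center}

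When a single study is under discussion we drop the index $j$, write $m$ for its size and put $\eps=m^{-1/2}$. Let $\mu_i=\E\xi^i$ and
\[
Z=\eps\sum_i\xi_i,\qquad Y=\eps^2\sum_i\xi_i^2=(1-\eps^2)S+\eps^2Z^2 .
\]
The symbols $N,N'$ denote independent standard normal variables, $\phi_u$ is the $\mathcal N(0,u)$ density, and $\phi=\phi_1$. Unsubscripted constants $c,C>0$ may change from line to line.

Define differential operators $h_i$ by $\sum_ix^ih_i=\exp(x\partial_z+x^2\partial_y)$. With $\partial=\partial_z$ and $\Delta=\partial_y+\partial_z^2/2$, the generating function is $\exp(x\partial-x^2\partial^2/2)\exp(x^2\Delta)$. Hence $h_2=\Delta$ and
\begin{align*}
h_3&=\partial\Delta-\tfrac13\partial^3, &
h_4&=\tfrac12\Delta^2-\tfrac1{12}\partial^4,\\
h_5&=\tfrac12\partial\Delta^2-\tfrac13\partial^3\Delta+\tfrac1{20}\partial^5, &
h_7&=\tfrac16\partial\Delta^3-\tfrac16\partial^3\Delta^2+\tfrac1{20}\partial^5\Delta-\tfrac1{252}\partial^7 .
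\end{align*}
Let $\lambda=(\lambda_1,\ldots,\lambda_l)$ be a possibly empty multiset of integers $\ge3$, with $l=l(\lambda)$ elements. Put
\[
h_\lambda=\prod_i h_{\lambda_i},\qquad \mu^\lambda=\prod_i\mu_{\lambda_i},\qquad \|\lambda\|=\sum_i\lambda_i,\qquad |\lambda|=\|\lambda\|-2l,
\]
and let $\lambda!$ be the product of the factorials of the multiplicities in $\lambda$. Every monomial $\partial^i\Delta^j$ in $h_\lambda$ has $i+2j=\|\lambda\|$.

We have $\partial H_i=iH_{i-1}$ and $\Delta H_i=0$. So on a finite sum $\sum_ib_i(y)H_i(z;y)/i!$, the operator $\partial$ shifts the sequence $b=(b_i)$ and $\Delta$ differentiates its entries. The same holds with $H_i(z;1+y)$ in place of $H_i(z;y)$. After $h_\lambda$ is applied, the coefficient of $H_0$ is therefore the function $L_\lambda b$ obtained from $h_\lambda$ by replacing $\partial^i\Delta^j$ with $b_i^{(j)}$. We need five cases:
\begin{align*}
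L_{(3)}b&=b_1'-\tfrac13b_3,\\
L_{(5)}b&=\tfrac12b_1''-\tfrac13b_3'+\tfrac1{20}b_5,\\
L_{(3,4)}b&=\tfrac12b_1'''-\tfrac16b_3''-\tfrac1{12}b_5'+\tfrac1{36}b_7,\\
L_{(3,3,3)}b&=b_3'''-b_5''+\tfrac13b_7'-\tfrac1{27}b_9,\\
L_{(7)}b&=\tfrac16b_1'''-\tfrac16b_3''+\tfrac1{20}b_5'-\tfrac1{252}b_7 .
\end{align*}
Let $\Lambda_0=\emptyset$, $\Lambda_1=\{(3)\}$, $\Lambda_2=\Lambda_1\cup\{(5),(3,4),(3,3,3)\}$ and $\Lambda_3=\Lambda_2\cup\{(7)\}$. Note that $|\lambda|\le2k-1$ on $\Lambda_k$. Setting the first four expressions to zero gives, in turn, $b_3=3b_1'$, $b_5=10b_1''$, $b_7=30b_1'''$ and $b_9=81b_1''''$. The fifth expression then equals $b_1'''/21$. Thus, for functions or distributions $b_i$,
\begin{equation}\label{e:solve}
L_\lambda b=0\ \text{ for all }\lambda\in\Lambda_k
\iff
b_{2i+1}=c_ib_1^{(i)}\ \text{ for } i\le i_k,\ \text{ and } b_1'''=0\text{ if }k=3 .
\end{equation}

\section*{Proof of Theorem \ref{t:lim}:}

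We first bound the bias.

\begin{lemma}\label{l:bias}
Let $w\in\mathcal W_k$ and let $g$ be constructed from $q_{k,w}$. If $k\le2$, then $\E g(D,S)=O(\eps^{2k+1})$ uniformly in $(v,Q)\in I\times\cQ$. If $k=3$, then $\E g(D,S)=0$.
\end{lemma}

\begin{proof}
Write $q=q_{k,w}$. Since $\E H_i(z+N;1)=z^i$, we have $\E g(D,S)=\E q(Z,Y)$. Taylor's formula gives $q(z+\eps\xi,y+\eps^2\xi^2)=\sum_i(\eps\xi)^ih_iq(z,y)$. Applying this once for each observation, and using $\mu_1=0$ and the multinomial theorem,
\begin{align*}
\E q(Z,Y)&=\Big[\Big(1+\frac{v\Delta}{m}+\sum_{i\ge3}\eps^i\mu_ih_i\Big)^mq\Big](0,0)\\
&=\sum_{\lambda:\,l(\lambda)\le m}\frac{m!}{(m-l(\lambda))!\,m^{l(\lambda)}}\,\frac{\eps^{|\lambda|}\mu^\lambda}{\lambda!}
\Big[\Big(1+\frac{v\Delta}m\Big)^{m-l(\lambda)}h_\lambda q\Big](0,0).
\end{align*}
As $q$ is a fixed polynomial, the number of nonzero terms is bounded and the term indexed by $\lambda$ is $O(\eps^{|\lambda|})$.

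Let $b$ be the sequence of Hermite coefficients in \eqref{e:q}. Because $H_i(0;0)=0$ for $i\ge1$, we have $[\Delta^jh_\lambda q](0,0)=(L_\lambda b)^{(j)}(0)$. The term indexed by $\lambda$ thus vanishes whenever $L_\lambda b\equiv0$. This is so when $|\lambda|$ is even, since then $L_\lambda b$ involves only the $b_i$ with even $i$, which are zero. For $k\le2$, the set $\Lambda_k$ consists of all $\lambda$ with $|\lambda|$ odd and at most $2k-1$, and \eqref{e:solve} removes these terms. Only terms with $|\lambda|\ge2k+1$ remain.

If $k=3$, the terms with $|\lambda|\le4$ vanish in the same way. For odd $|\lambda|\ge5$ we have $\|\lambda\|\ge7$, and $L_\lambda b$ is a multiple of the derivative of $w$ of order $(\|\lambda\|-1)/2\ge3$, which is zero.
\end{proof}

\begin{proof}[Proof of the theorem]
(i) By \eqref{e:cur} and \eqref{e:est},
\[
\sqrt n\{\bar\theta_k(w)-\theta\}=\upsilon R\sum_jr_j\{N_j-g_j(D_j,S_j)\}+\upsilon\sqrt{1-R^2}\,N_0 ,
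\]
a sum of independent terms. By Lemma~\ref{l:bias} its mean is $O(\sqrt K\,m^{-k-1/2})=o(1)$ if $k\le2$, and zero if $k=3$.

The substitution $z^i\mapsto H_i(d;1)$ is the operator $\exp(-\partial^2/2)$, which sends $H_i(\cdot\,;s)$ to $H_i(\cdot\,;1+s)$. So the coefficients of $g_j$ converge to those of
\[
g_\infty(d,s)=\sum_{i\le i_k}c_iw^{(i)}(s)H_{2i+1}(d;1+s)/(2i+1)! .
\]
By (A2) and (A3), each joint moment of $(Z,S)$ converges to that of $(\sqrt vN',v)$, uniformly in $(v,Q)$. For $D_\infty=N+\sqrt vN'$, the variables $H_i(D_\infty;1+v)$ are orthogonal with second moments $i!(1+v)^i$, and $\E(N|D_\infty)=D_\infty/(1+v)$. Hence $\Var\{N_j-g_j(D_j,S_j)\}$ equals one minus the integrand of \eqref{e:J} at $v_j$, up to a uniform $o(1)$. Summing with the weights $r_j^2$ gives the first conclusion.

The integrand of \eqref{e:J} is at most $1/(1+v)$, so $V_n(w)\ge\upsilon^2v_-/(1+v_-)$. The variables $N_j-g_j(D_j,S_j)$ have bounded fourth moments, and $\sum_j|r_j|^3\to0$. The Berry--Esseen inequality gives the second conclusion. All these bounds are uniform over $w$ of bounded degree and bounded norm.

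(ii) Fix $M$. In terms of coefficient vectors, $J_k(w;F)=2w^T\bm a(F)-w^T\bm A(F)w$. The entries of $\bm a(F)$ and $\bm A(F)$ are integrals of polynomials, and $\bm A(F)$ is non--negative definite for every $F$ on $[0,\infty)$. Thus $w_M(F)=\{\bm A(F)+M^{-1}\bm I\}^{-1}\bm a(F)$, where the inverse has norm at most $M$. In particular $w_M(G_n)$ is bounded.

For every polynomial $f$ we have $f(S_j)-f(v_j)=O(m^{-1/2})$ in $L^4$. By Minkowski's inequality, $\bm a(\widehat G_n)-\bm a(G_n)$ and $\bm A(\widehat G_n)-\bm A(G_n)$ tend to zero in $L^4$, and hence so does $w_M(\widehat G_n)-w_M(G_n)$. The sum $\sum_jr_jg_j(D_j,S_j)$ is linear in $w$, and it is bounded in $L^4$ for each monomial $w\in\mathcal W_k$. By the Cauchy--Schwarz inequality,
\[
\sqrt n\{\bar\theta_k(w_M(\widehat G_n))-\bar\theta_k(w_M(G_n))\}\to0\quad\text{in }L^2 .
\]
So for fixed $M$ the two conclusions of (i), and the consistency of the variance estimate, hold uniformly over all configurations. By a diagonal argument they persist if $M=M_n\to\infty$ slowly enough.

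Finally, fix $w\in\mathcal W_k$. For large $n$ the definition of $w_{M_n}$ gives
\begin{equation}\label{e:oracle}
V_n\le V_n(w)+\upsilon^2|w|^2/M_n .
\end{equation}
If $G_n\Rightarrow G$, then $J_k(w;G_n)\to J_k(w;G)$. Optimizing over $w$ yields $\limsup V_n\le C_k$.
\end{proof}

\section*{Proof of Theorem \ref{t:main}:}

Two lemmas are needed. The first is an Edgeworth expansion for smooth functions in the manner of G\"otze and Hipp (1978). We prove it in order to exhibit the form of its terms.

\begin{lemma}\label{l:edge}
Let $v=1$, $Q\in\cQ$ and $A\in\mathbb N$. There is a continuous seminorm $\|\cdot\|_A$ on the Schwartz space of $\mathbb R^2$ such that, for all Schwartz functions $\Xi$,
\[
\Big|\E\,\Xi(Z,Y)-\sum_{j=0}^A\eps^j\,\E(\cP_j^Q\Xi)(N,1)\Big|\le\eps^{A+1}\|\Xi\|_A .
\]
Here $\cP_j^Q=\sum_{|\lambda|\le j}\mu^\lambda(Q)\cP_{j,\lambda}$, the $\cP_{j,\lambda}$ are differential operators with constant coefficients not depending on $Q$, and $\cP_{|\lambda|,\lambda}=h_\lambda/\lambda!$.
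\end{lemma}

\begin{proof}
Fix $(t_1,t_2)\in\mathbb R^2$ and put $\bar t=1+|t_1|+|t_2|$. Regard $\psi(\eps)=\E\exp(\mathrm i\eps t_1\xi+\mathrm i\eps^2t_2\xi^2)$ as a function of $\eps\in[0,1]$. It satisfies $\psi(0)=1$, $\psi'(0)=0$ and $|\psi^{(j)}|\le C\bar t^{\,j}$. On the range $\eps\bar t^{\,3}\le c$, the function $\ell(\eps)=\eps^{-2}\log\psi(\eps)$ is therefore smooth, with $|\ell^{(j)}|\le C\bar t^{\,j+2}$, $\operatorname{Re}\ell\le0$ and $\ell(0)=\mathrm it_2-t_1^2/2$.

The characteristic function of $(Z,Y)$ is $e^{\ell(\eps)}$, and the $j$th derivative of $e^\ell$ is bounded by $C\bar t^{\,3j}$. So the characteristic function differs from its Taylor polynomial of degree $A$ in $\eps$ by at most $C(\eps\bar t^{\,3})^{A+1}$. When $\eps\bar t^{\,3}>c$ the same bound holds, because it dominates the characteristic function and each Taylor term separately. Since $e^{\ell(0)}$ is the characteristic function of $(N,1)$, Fourier inversion gives the expansion with $\|\Xi\|_A=C\int|\widehat\Xi|\,\bar t^{\,3A+3}$.

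The operators are determined by the formal identity
\[
\sum_j\eps^j\cP_j^Q=\exp\Big\{\eps^{-2}\log\Big(1+\eps^2\Big[h_2+\sum_{i\ge3}\eps^{i-2}\mu_ih_i\Big]\Big)-h_2\Big\}.
\]
The right side is a power series in $\eps^2$ and the variables $\eps^{i-2}\mu_i$, $i\ge3$. When the first variable is set to zero it reduces to $\exp(\sum_{i\ge3}\eps^{i-2}\mu_ih_i)$. This gives the stated form.
\end{proof}

The second lemma constructs nearly least favourable perturbations of the shapes. The monomials $\mu^\lambda$ with $|\lambda|\le5$ involve only $\mu_3,\ldots,\mu_7$. By (A3) they are linearly independent functions on $\cQ$, and hence on some finite subset $\cQ_0$. So for each $\lambda\in\Lambda_3$ there is a function $\alpha_\lambda$ on $\cQ_0$ with
\begin{equation}\label{e:dual}
\ave_{Q\in\cQ_0}\alpha_\lambda(Q)\,\mu^{\lambda'}(Q)=\lambda!\,\bm 1\{\lambda'=\lambda\}
\qquad\text{for all }|\lambda'|\le5,
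\end{equation}
including the empty $\lambda'$. Let $\Pi_0$ be the law under which $v\sim G$ and, independently, $Q$ is uniform on $\cQ_0$. Let $\E_0$ denote expectation for a single study with $(v,Q)\sim\Pi_0$, and write $O=(D,S)$.

\begin{lemma}\label{l:score}
For $k\in\{0,1,2,3\}$ and $\gamma>0$ there are functions $\kappa_m$ on $I\times\cQ_0$ such that $\ave_Q\kappa_m(v,Q)=0$ for all $v$, $\sup|\kappa_m|\le Cm^{k-1/2}$, and
\[
\limsup_{m\to\infty}\ \E_0\big[\{\E_0(N-\kappa_m\,|\,O)\}^2\big]\le\omega_k+\gamma .
\]
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda_k$ let $a_\lambda$ be a smooth function with compact support in the interior $I^\circ$ of $I$, to be chosen in Step 3. Put $\tilde a_\lambda(v)=v^{-\|\lambda\|/2}a_\lambda(v)$ and
\[
\kappa_m(v,Q)=\sum_{\lambda\in\Lambda_k}\eps^{-|\lambda|}\,\alpha_\lambda(Q)\,\tilde a_\lambda(v)/p(v).
\]
The first two requirements follow from \eqref{e:dual} and $|\lambda|\le2k-1$. Write $e_m=\E_0(N|O)$ and $\sigma_m=\E_0(\kappa_m|O)$.

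Choose a compact interval $I'\subset I^\circ$ whose interior contains the supports of the $a_\lambda$, and let
\[
\mathcal E_m=\{(d,s):|d|\le B\sqrt{\log m},\ s\in I'\}.
\]
Truncating the $\xi_i$ at $m^{1/4}$ and applying Bernstein's inequality shows that $|D|>B\sqrt{\log m}$ has probability $O(m^{-6})$ when the constant $B$ is large. By Markov's inequality with a high moment, $|S-v|>c$ also has probability $O(m^{-6})$, for each $c>0$. Since $\kappa_m^2\le Cm^5$ and $\kappa_m$ vanishes off the supports of the $a_\lambda$, Jensen's inequality gives
\begin{equation}\label{e:tail}
\E_0[\sigma_m^2\bm 1\{O\notin\mathcal E_m\}]\le\E_0[\kappa_m^2\bm 1\{O\notin\mathcal E_m\}]\to0 .
\end{equation}

\emph{Step 1: densities on $\mathcal E_m$.} For a bounded function $a$ supported in $I$, let $f_{a,Q}$ be the density on $\{s>0\}$ of the signed measure $\int a(v)\,\mathrm{Law}_{v,Q}(O)\,dv$. If $(Z,Y,S)$ are computed at variance $1$, then at variance $v$ the pair $O$ is distributed as $(N+\sqrt vZ,vS)$. Changing variables from $v$ to $s=vS$ gives
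\begin{equation}\label{e:dens}
f_{a,Q}(d,s)=\E\,\Xi^a_\eps(Z,Y),\qquad
\Xi^a_\eps(z,y)=\frac{a(s/x)}{x}\,\phi\big(d-z\sqrt{s/x}\big),\qquad x=\frac{y-\eps^2z^2}{1-\eps^2},
\end{equation}
where $\Xi^a_\eps=0$ for $x\le0$.

Let $a$ be smooth with compact support in $I^\circ$, and let $(d,s)\in\mathcal E_m$. On the support of $\Xi^a_\eps$ the variable $x$ stays in a fixed compact subset of $(0,\infty)$, and $|y|\le C+z^2$. There, each derivative of $\Xi^a_\eps$ in $(z,y,\eps^2)$ is bounded by $C(1+|z|+|d|)^C\phi(d-z\sqrt{s/x})$. In particular $\|\Xi^a_\eps\|_A=O(\log^Cm)$.

Let $\cP$ be a differential operator in $(z,y)$ with constant coefficients. Gaussian integration shows that $\E(\cP\Xi^a_0)(N,1)$ equals $\phi_{1+s}(d)$ times a polynomial in $d$, whose coefficients are smooth in $s$ and vanish off the support of $a$. Moreover, uniformly on $\mathcal E_m$,
\[
\E(\cP\Xi^a_\eps)(N,1)=\E(\cP\Xi^a_0)(N,1)+O(\eps^2\log^Cm)\,\phi_{1+s}(d).
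\]
Indeed, if $y=1$ and $|z|\le\log m$, then $x=1+O(\eps^2\log^2m)$, so $\phi(d-z\sqrt{s/x})\le2\phi(d-z\sqrt s)$ for large $m$. The mean value theorem in $\eps^2$ then handles the event $|N|\le\log m$. The complementary event contributes less than any power of $1/m$, whereas $\phi_{1+s}(d)\ge cm^{-B^2/2}$ on $\mathcal E_m$.

Apply Lemma~\ref{l:edge} with $A>B^2+5$, so that its remainder is $o(\eps^5)\phi_{1+s}(d)$. By \eqref{e:dual}, $\ave_Q\alpha_\lambda(Q)\cP_j^Q$ is zero for $j<|\lambda|$ and equals $h_\lambda$ for $j=|\lambda|$. We conclude that, uniformly on $\mathcal E_m$,
\begin{align}
f_{a,Q}(d,s)&=\{a(s)+o(1)\}\,\phi_{1+s}(d),\label{e:d1}\\
\eps^{-|\lambda|}\ave_Q\alpha_\lambda(Q)f_{a,Q}(d,s)&=\E(h_\lambda\Xi^a_0)(N,1)+o(1)\,\phi_{1+s}(d).\label{e:d2}
\end{align}

\emph{Step 2: passage to the limit.} Under $\E_0$ the density of $O$ on $\{s>0\}$ is $f_m=\ave_Qf_{p,Q}$. The product $e_mf_m$ is given by the same formula with $\phi(t)$ replaced by $t\phi(t)$. For fixed $d$ and $s\in I^\circ$, the integrands are bounded functions of $(z,x)$ that are continuous at $x=1$. Since $(Z,S)\Rightarrow(N',1)$ at variance $1$,
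\[
f_m\to f_\infty=p(s)\phi_{1+s}(d),\qquad e_m\to e_\infty=d/(1+s)\qquad\text{pointwise on }\mathbb R\times I^\circ .
\]
As $f_\infty$ is a probability density on $\mathbb R\times I$, the law of $O$ converges in total variation by Scheff\'e's lemma.

Applying \eqref{e:d1} to a smooth $a$ with $0\le a\le p$ and $a>0$ on $I'$ gives $f_m\ge c\,\phi_{1+s}(d)$ on $\mathcal E_m$. Now $\sigma_mf_m$ is the sum over $\lambda\in\Lambda_k$ of the left side of \eqref{e:d2} with $a=\tilde a_\lambda$. Hence $\sigma_m\bm 1_{\mathcal E_m}$ is bounded by $C(1+|d|)^C$ and converges pointwise to
\[
\sigma_\infty=f_\infty^{-1}\sum_{\lambda\in\Lambda_k}\E(h_\lambda\Xi_0^{\tilde a_\lambda})(N,1).
\]
Also $\E_0e_m^4\le3$, so $e_m-\sigma_m\bm 1_{\mathcal E_m}$ has bounded fourth moments. Together with \eqref{e:tail} this yields
\begin{equation}\label{e:limit}
\E_0(e_m-\sigma_m)^2\to\|e_\infty-\sigma_\infty\|^2,
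\end{equation}
where the norm is that of $\mathcal H=L^2(f_\infty)$.

\emph{Step 3: choice of the $a_\lambda$.} Every $g\in\mathcal H$ has an orthogonal expansion $g=\sum_ib_i(s)H_i(d;1+s)/i!$, with
\begin{equation}\label{e:pars}
\|g\|^2=\sum_i\int\frac{(1+v)^i}{i!}\,b_i^2\,dG,\qquad \langle e_\infty,g\rangle=\int b_1\,dG .
\end{equation}
Suppose first that the expansion is finite and the $b_i$ are smooth. For $y$ near $1$, the substitution $s=vy$ gives
\[
\iint g(d,s)\,\Xi_0^{\tilde a_\lambda}(z,y)\,\mathrm dd\,\mathrm ds=\int\tilde a_\lambda(v)\,\E g(N'+\sqrt vz,vy)\,dv .
\]
Apply $h_\lambda$ in $(z,y)$. By homogeneity this produces the factor $v^{\|\lambda\|/2}$ and replaces $g$ by $h_\lambda g$. Setting $(z,y)=(N,1)$ and taking expectations leaves only the coefficient of $H_0$. Therefore
\begin{equation}\label{e:pair}
\langle\sigma_\infty,g\rangle=\sum_{\lambda\in\Lambda_k}\int a_\lambda\,L_\lambda b\,dv .
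\end{equation}
After integration by parts both sides are continuous in $g\in\mathcal H$. So \eqref{e:pair} holds for all $g\in\mathcal H$, with $L_\lambda b$ read as a distribution on $I^\circ$.

As the $a_\lambda$ vary, $\sigma_\infty$ ranges over a linear subspace $\mathcal T$ of $\mathcal H$. Let $g\perp\mathcal T$. By \eqref{e:pair} and \eqref{e:solve}, $b_{2i+1}=c_ib_1^{(i)}$ for $i\le i_k$, and $b_1$ is a polynomial of degree at most two if $k=3$. In particular $b_1$ lies in the Sobolev space $H^{i_k}(I)$, in which polynomials are dense and $J_k(\cdot\,;G)$ is continuous. Discarding the other terms of \eqref{e:pars}, we obtain $2\langle e_\infty,g\rangle-\|g\|^2\le J_k(b_1;G)\le\omega_k$. Hence
\[
\inf_{\sigma\in\mathcal T}\|e_\infty-\sigma\|^2=\sup_{g\perp\mathcal T}\{2\langle e_\infty,g\rangle-\|g\|^2\}\le\omega_k .
\]
Choose the $a_\lambda$ so that $\sigma_\infty$ comes within $\gamma$ of the infimum, and apply \eqref{e:limit}.
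\end{proof}

\begin{proof}[Proof of the theorem]
For a fixed polynomial $w$, integration by parts gives $|J_k(w;G_n)-J_k(w;G)|\le C\|G_n-G\|_\infty$. In the range of $K$ assigned to $C_k$, Theorem~\ref{t:lim} and \eqref{e:oracle} therefore show that the maximal risk of $\bar\theta_k$ is at most $C_k$ in the limit $n\to\infty$, $\delta\downarrow0$. It remains to prove the lower bound. Assume $K\gg m^{2k-1}$, and fix $\delta,\gamma>0$.

\emph{Step 1: a prior.} Let $\zeta$ have a compactly supported, continuously differentiable density $\pi$ with Fisher information at most $\gamma$. Put $t_j=\zeta r_j$. Given $\zeta$, draw the pairs $(v_j,Q_j)$ independently from $(1+t_j\kappa_{m_j})\,d\Pi_0$, with $\kappa_{m_j}$ as in Lemma~\ref{l:score}. By (A1),
\begin{equation}\label{e:small}
\max_j\sup|t_j\kappa_{m_j}|\le Cm^{k-1/2}K^{-1/2}\to0 .
\end{equation}
So for large $n$ these are probability measures, and under each of them $v_j\sim G$. Hoeffding's inequality at finitely many quantiles of $G$ shows that $\|G_n-G\|_\infty>\delta$ has prior probability at most $Ce^{-cK}$. Independently, let $(\theta,\bm\eta)\sim\mathcal N(\bm 0,\varsigma^2\bm I)$.

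\emph{Step 2: reduction to prediction.} Given an estimator $T$, let $T'$ be its projection onto the interval $\tilde\theta\pm K/\sqrt n$. Then
\[
(T'-\theta)^2\le(T-\theta)^2+(\tilde\theta-\theta)^2\bm 1\{\sqrt n|\tilde\theta-\theta|>K\},
\]
and $n\E(T'-\theta)^2\le2(\upsilon^2+K^2)$ in every configuration. Thus the maximal risk of $T$ over $\|G_n-G\|_\infty\le\delta$ is at least the Bayes risk of $T'$ minus $o(1)$, uniformly in $T$ and $\varsigma$.

The data are equivalent to $(\tilde\theta,\tilde{\bm\eta})$ and $\bm O=(O_1,\ldots,O_K)$. Given $\bm O$ and the error vector $\bm x=(\tilde\theta-\theta,\tilde{\bm\eta}-\bm\eta)$, the law of $(\tilde\theta,\tilde{\bm\eta})$ is $\mathcal N(\bm x,\varsigma^2\bm I)$. For fixed $n$, its total variation distance from $\mathcal N(\bm 0,\varsigma^2\bm I)$ tends to zero as $\varsigma\to\infty$. Since $\tilde\theta-T'$ is bounded, dominated convergence lets us treat its argument $(\tilde\theta,\tilde{\bm\eta})$ as an independent randomization in this limit. With $W=\sum_jr_jN_j$, and because $N_0$ is independent of $(W,\bm O)$, it follows from \eqref{e:cur} that
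\begin{equation}\label{e:pred}
\mathcal R_n(\delta)\ge\upsilon^2\Big\{1-R^2+R^2\inf_\varphi\E\{W-\varphi(\bm O)\}^2\Big\}-o(1),
\end{equation}
where $\varphi$ ranges over bounded measurable functions.

\emph{Step 3: an information inequality.} We adapt the van Trees argument (Gill and Levit 1995) to the random target $W$. For study $j$ put
\[
e_j=\E_0(N_j|O_j),\qquad \sigma_j=\E_0(\kappa_{m_j}|O_j),\qquad \chi_j=\E_0(N_j\kappa_{m_j}|O_j).
\]
Given $\zeta$, the $O_j$ are independent with densities $1+t_j\sigma_j$ relative to their laws under $\E_0$, and
\[
\E(N_j|\bm O,\zeta)=\frac{e_j+t_j\chi_j}{1+t_j\sigma_j}.
\]
Define
\[
U=\{W-\E(W|\bm O,\zeta)\}+\Big\{\frac{\pi'(\zeta)}{\pi(\zeta)}+\sum_j\frac{r_j\sigma_j}{1+t_j\sigma_j}\Big\}.
\]
The second bracket is the derivative in $\zeta$ of the logarithm of the joint density of $(\zeta,\bm O)$. Both brackets therefore have conditional mean zero given $\bm O$, so $\E\{\varphi(\bm O)U\}=0$ and
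\[
\E\{W-\varphi(\bm O)\}^2\ge2\E[\{W-\varphi(\bm O)\}U]-\E U^2=1-\E(W-U)^2 .
\]
Now
\[
W-U=\sum_jr_j\,\frac{e_j-\sigma_j+t_j\chi_j}{1+t_j\sigma_j}-\frac{\pi'(\zeta)}{\pi(\zeta)} .
\]
Given $\zeta$ the summands are independent. They are also centred, because $N_j$ is independent of $(v_j,Q_j)$ and so $\E_0e_j=\E_0\sigma_j=\E_0\chi_j=0$. Hence
\[
\E(W-U)^2\le\gamma+\sup_{j,\zeta}\ \E_0\frac{(e_j-\sigma_j+t_j\chi_j)^2}{1+t_j\sigma_j},
\]
with $\zeta$ ranging over the support of $\pi$. By \eqref{e:small}, $\sup|t_j\sigma_j|$ and $\E_0(t_j\chi_j)^2$ tend to zero uniformly in $j$ and $\zeta$. Lemma~\ref{l:score} then bounds the right side by $\omega_k+2\gamma+o(1)$. Inserting this into \eqref{e:pred} and letting $\gamma\downarrow0$ gives $\liminf_n\mathcal R_n(\delta)\ge C_k$.
\end{proof}

\section*{Proof of Theorem \ref{t:order}:}

\begin{proof}
From the definitions, $\omega_0\ge\omega_1\ge\omega_2\ge\omega_3\ge\omega_*>0$. The quadratic part of $-J_k(\cdot\,;G)$ is equivalent to the squared norm of $H^{i_k}(I)$. So for $k\le2$ the value $\omega_k$ is attained at a unique $w_k\in H^{i_k}(I)$, and $\omega_3$ is attained at a unique $w_3\in\mathcal W_3$. None of them is zero.

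We claim that for $k\le2$ the function $w_k$ is not a polynomial of degree $l\le k$. If it were, its first order condition would read
\begin{equation}\label{e:euler}
\int f\,dG=\sum_{i=0}^{l}\frac{c_i^2}{(2i+1)!}\int(1+v)^{2i+1}w_k^{(i)}f^{(i)}\,dG
\end{equation}
for all polynomials $f$, and by density for all $f\in H^l(I)$. For $l=0$ this says that $(1+v)w_k\equiv1$, which no constant satisfies. For $l\ge1$ take $f(v)=\max(v-v_++\delta,0)^l$ and let $\delta\downarrow0$. Since $w_k^{(l)}$ is a nonzero constant and $p(v_+)>0$, the term $i=l$ in \eqref{e:euler} is of exact order $\delta$. All other terms are $O(\delta^2)$. This contradiction proves the claim.

Suppose that $\omega_k=\omega_{k+1}$ for some $k\le2$. Since $J_{k+1}\le J_k$, the function $w_{k+1}$ maximizes $J_k$. Thus $w_k=w_{k+1}$ and $J_k(w_k;G)=J_{k+1}(w_k;G)$. For $k=0,1$ the last equality forces $w_k^{(k+1)}=0$. For $k=2$ we have $w_2=w_3\in\mathcal W_3$. In each case $w_k$ is a polynomial of degree at most $k$, contrary to the claim.

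Finally, the best constant weight is $w\equiv\omega_*$. The derivative of $J_3$ at this point in the direction $1+v$ is $2\{\int(1+v)\,dG-\omega_*\int(1+v)^2\,dG\}$, which is nonzero because $G$ is not a point mass. Hence $\omega_3>\omega_*$, and the theorem follows from \eqref{e:C}.
\end{proof}

\end{document}
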